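# A Sharp Instability Law for Differentiated Lanczos with Gaussian Errors and One Distant Outlier

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanczos quadrature survives loss of orthogonality, yet gradients obtained by differentiating the recurrence have been observed to blow up. This happens even for the family $\mu I+sB$, whose exact Lanczos basis does not depend on $s$. We prove that the failure is typical, and determine its rate, in the following model. Each matrix–vector product carries an independent Gaussian error of size $\varepsilon$, there is no reorthogonalization, and the derivative sweep is exact. The spectrum of $B$ consists of a regular bulk and one distant outlier. The dimension, inverse gaps and inverse spectral weights are at most a small power of $1/\varepsilon$.

Let $L=\log(1/\varepsilon)$. For small $\varepsilon$ and $m\ge CL$, the $s$-derivative of the first $m$ Lanczos vectors has size $\exp(\Theta((m/L)^{2/3}))$ with any prescribed probability below one. This gives a critical depth of order $L^{5/2}$ for backpropagation. For the logarithm on a spectral interval with condition number $\kappa\ge CL^3$, the value and the projected gradient at depth $L\sqrt\kappa$ are accurate to $\sqrt\varepsilon$. The backpropagated gradient from the same run is wrong by at least $\exp(c\kappa^{1/3})$.

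## 1 Introduction

Many learning and inverse problems require gradients of $u^\top f(A)u$ for a large symmetric matrix $A$. The value is usually estimated by Lanczos quadrature. For the gradient, one can differentiate the recurrence [1], or freeze the basis and differentiate only the small projected problem, as Singh, Barros and Li propose [2].

The case for the second approach rests on an experimental finding. Without reorthogonalization, the differentiated recurrence eventually fails while the value remains accurate. The clearest instance in [2] is an affine family $\mu I+sB$ in single precision. The scaled gradient error is about $2\cdot10^{-4}$ at depth 384 and $3\cdot10^{-2}$ at depth 768, and it reaches $3\cdot10^5$ at depth 1536. The value error stays below $10^{-6}$.

No exact-arithmetic theory can explain this, because for this family the two gradients coincide and the basis-sensitivity factor in the bound of [2] is zero. We therefore analyze the derivative of the perturbed recurrence, long after orthogonality has been lost.

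Under the Gaussian error model and spectral assumptions of Section 2, we obtain three results.

- **A two-sided growth law.** The logarithm of the basis sensitivity is of order $(m/\log(1/\varepsilon))^{2/3}$ with high probability.
- **A critical depth.** Below a small multiple of $\log^{5/2}(1/\varepsilon)$, the two gradients agree closely at a fixed fraction of all depths. Above a large multiple, their discrepancy at any prescribed depth is a stretched exponential times the last diagonal entry of the projected sensitivity.
- **A separation in precision.** On an explicit family of matrix-logarithm problems run to convergence, every precision between $C\log\kappa$ and $c\kappa^{1/3}$ bits gives an accurate projected gradient and a useless backpropagated one.

## 2 Problem setup and model assumptions

### 2.1 Problem setup

Let $B$ be real symmetric of order $n+1$ and let $u$ be a unit vector. We want the derivative at $s=1$ of
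$$\phi(s)=u^\top f(A(s))u,\qquad A(s)=\mu I+sB .$$
The output scale of a kernel matrix is a parameter of this kind. Write $\lambda_0,\dots,\lambda_n$ for the eigenvalues of $B$ and $u_i$ for the eigenvector coordinates of $u$. Fix $\lambda\ge100$, $K_0\ge1$, and a Jacobi weight $d\nu=(1-x)^a(1+x)^b\,dx$ on $[-1,1]$ with $a,b>-1$. For depth $m$ and error level $\varepsilon$ we assume the following.

**(A1) One outlier.** $\lambda_0=\lambda$, $|u_0|\le\frac12$, and $\lambda_1,\dots,\lambda_n\in[-1,1]$.

**(A2) Regular bulk.** Every polynomial $p$ of degree at most $3m$ satisfies
$$K_0^{-1}\int p^2\,d\nu\le\sum_{i\ge1}u_i^2p(\lambda_i)^2\le K_0\int p^2\,d\nu .$$

**(A3) Polynomial conditioning.** The numbers $n$, $1/|u_i|$ and $1/|\lambda_i-\lambda_j|$ for $i\ne j$ are at most $\varepsilon^{-\gamma}$. Here $\gamma>0$ is a small constant determined by $\lambda,K_0,\nu$.

**Example.** Take $n=3m+1$, let $B$ be diagonal with $\lambda_0=100$ and $\lambda_i=\cos\frac{(2i-1)\pi}{2n}$, and let $u$ be any normalized sign vector. Exactness of Gauss–Chebyshev quadrature gives (A2). Assumption (A3) holds once $\log(1/\varepsilon)\ge C\log m$.

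### 2.2 Error model

Let $w_1,w_2,\dots$ be independent standard Gaussian vectors. Starting from $v_1=u$ and $\beta_0=0$, run
$$z_k=Av_k+\varepsilon w_k-\beta_{k-1}v_{k-1},\quad \alpha_k=v_k^\top z_k,\quad r_k=z_k-\alpha_kv_k,\quad \beta_k=\|r_k\|,\quad v_{k+1}=r_k/\beta_k. \tag{1}$$
This is the standard Lanczos recurrence with an inexact product. Let $T$ be its $m\times m$ tridiagonal matrix, and put $\widehat\phi=e_1^\top f(T)e_1$ for $f\in C^1(\mathbb R)$. Let $G$ be the symmetric matrix with $d\widehat\phi=\operatorname{tr}(G\,dT)$ for all symmetric $dT$. We compare
$$g_{\rm AD}=\partial_s\widehat\phi\quad\text{at fixed }w_1,\dots,w_m,\qquad\quad g_{\rm proj}=\operatorname{tr}\bigl(G(T-\mu I)\bigr).$$

The first is what forward or reverse automatic differentiation returns when it applies the chain rule exactly at the computed values. Solving the Lanczos adjoint system of [1] exactly gives the same number, because $\varepsilon w_k$ drops out of the linearized constraints. The second is the affine form of the projected gradient in [2].

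## 3 Background

### 3.1 Lanczos in finite precision

Paige [3] and Greenbaum [4] explained why the computed $T$ remains useful after repeated Ritz values, or ghosts, appear. Corollary 3 uses Chen's version of this theory [5, Section 5], which we state as follows.

> If every kernel in the recurrence has relative error at most $\varepsilon'\le1/\mathrm{poly}(m)$, then $T$ is produced by exact Lanczos on $I_{m+1}\otimes A+\Delta$. Here $\Delta$ is symmetric and $\|\Delta\|\le\mathrm{poly}(m)\,\varepsilon'\|A\|$. The starting vector has the same spectral weights for $I_{m+1}\otimes A$ as $u$ has for $A$.

Chen and Trogdon [6] prove forward stability for suitably regular spectra on a single interval. None of these results controls derivatives along a computed trajectory that has lost orthogonality.

### 3.2 Derivatives of Krylov recurrences

Exact-arithmetic derivatives of conjugate gradients are analyzed in [7, 8]. The sensitivity of Gauss quadrature to its measure is studied in [9]. Hovland and Hückelheim [10] report failures of differentiated solvers and leave the role of roundoff open. We know of no earlier growth law for the derivative of a perturbed Lanczos process.

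### 3.3 Integrable maps and random products

Ragnisco [11] obtained an integrable discrete Neumann system by constraining the Toda spectral problem; see also [12]. The error-free step of (1) is a map of this kind, and we prove the identities we need directly. Our reduction is a random version of the separatrix map of Hamiltonian dynamics [13]. The lower bound for the reduced system uses the $L^2$ method of Kunz and Souillard [14], with an uncertainty principle as in [15]. The exponent $2/3$ is familiar from randomly perturbed shears [16, 17].

## 4 Growth of derivatives through the Lanczos recurrence

Put $L=\log(1/\varepsilon)$ and $N=m/L$. In the three statements below, (A1)–(A3) hold and $\delta\in(0,1)$ is arbitrary. The constants $c,C,\varepsilon_0>0$ depend only on $\lambda,K_0,\nu,\delta$, and we assume $\varepsilon\le\varepsilon_0$ and $m\ge CL$. The proofs are in Appendix A.

### 4.1 Sensitivity of the computed basis

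**Theorem 1 (Growth law).** *With probability at least $1-\delta$,*
$$\exp\bigl(cN^{2/3}\bigr)\le\max_{k\le m}\|\partial_sv_k\|\le\exp\bigl(CN^{2/3}\bigr).$$

When $\varepsilon=0$, every $\partial_sv_k$ is zero.

The mechanism is as follows. The outlier's eigenvector re-enters the Lanczos vectors in bursts, once every $\Theta(L)$ steps. The waiting time depends logarithmically on a quantity $\varepsilon H$ that the exact step conserves. Errors make $H$ a random walk, so $|H|\approx\sqrt N$.

Shifting a burst in time changes which errors it collects, and hence changes $H$. Changing $H$ in turn shifts the next burst. The factor $\varepsilon$ cancels from this feedback, which amplifies derivatives at rate $|H|^{-2/3}\approx N^{-1/3}$ per burst.

### 4.2 Gradient error

Let $x_k$ be the coordinate of $v_k$ along the outlier's eigenvector. Call depth $k$ *quiet* if $\max(|x_k|,|x_{k+1}|)\le\varepsilon^{1/4}$. A superscript $(k)$ indicates that the run is stopped at depth $k$.

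**Theorem 2 (Critical depth).** *With probability at least $1-\delta$, both of the following hold.*

*(i) At least $cm$ of the depths $k\le m$ are quiet, and each quiet depth satisfies*
$$\bigl|g^{(k)}_{\rm AD}-g^{(k)}_{\rm proj}\bigr|\le\varepsilon^{1/5}\exp\bigl(CN^{2/3}\bigr)\,\|G^{(k)}\| .$$
*The right side is at most $\varepsilon^{1/6}\|G^{(k)}\|$ when $m\le cL^{5/2}$.*

*(ii) If $m\ge CL^{5/2}$, then for both $g=g_{\rm proj}$ and $g=\phi'(1)$,*
$$|g_{\rm AD}-g|\ge\exp\bigl(cN^{2/3}\bigr)\,|G_{mm}| .$$

The entry $G_{mm}$ decays as the quadrature converges. For ill-conditioned problems, it does not decay fast enough to compensate.

**Corollary 3 (Matrix logarithm).** *Let $f=\log$, $\mu>1$, $\kappa=(\mu+\lambda)/(\mu-1)$ and $m=\lceil L\sqrt\kappa\rceil$. If $\kappa\ge CL^3$, then with probability at least $1-\delta$ the matrix $T$ is positive definite and*
$$|\widehat\phi-\phi(1)|+|g_{\rm proj}-\phi'(1)|\le\sqrt\varepsilon,\qquad |g_{\rm AD}-\phi'(1)|\ge\exp\bigl(c\kappa^{1/3}\bigr).$$

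### 4.3 Practical implications

For the example of Section 2.1, the corollary applies whenever $C\log\kappa\le L\le c\kappa^{1/3}$. Raising the precision of the backward sweep cannot help, since that sweep is already exact in our model. The full matrix gradient fails too, because $g_{\rm AD}$ is its contraction with $B$.

In single precision $L^{5/2}\approx1100$, which lies between the depths 768 and 1536 at which the experiment in [2] breaks down. This agreement is only suggestive. We have not computed the constants, and that experiment's spectrum does not satisfy our assumptions.

## 5 Limitations and future work

Independent Gaussian errors are a model of rounding, and we prove nothing about a particular IEEE execution. The results are asymptotic in $\varepsilon$ and concern the scale parameter. The condition $\lambda\ge100$ permits simple one-step estimates and is not optimized. Several outliers would lead to coupled random shears, which we have not analyzed. Theorem 2(i) makes no claim at depths that are not quiet.

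## Appendix A. Proofs for Section 4

By rotational invariance, take $B$ diagonal, with coordinates indexed by $0,\dots,n$. The shift only adds $\mu I$ to $T$, so $\alpha_k$ will denote the coefficient for $B$.

Put $D=\varepsilon^{-\gamma}$. Assumption (A2) forces $3m<n\le D$. We write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le D^Cy$. These exponents do not depend on $\gamma$ or $\delta$. We choose $\gamma$ last, so that each of the finitely many terms of the form $\tilde O(\varepsilon^c)$ below is at most $D^{-5}$. We may take $N$ larger than any fixed constant.

The run with data $(sB,\varepsilon)$ has the same vectors as the run with $(B,\varepsilon/s)$, and $s$ times its coefficients. Let a dot denote $-\varepsilon\partial_\varepsilon$ at fixed $w_k$. Then
$$\partial_sv_k=\dot v_k,\qquad g_{\rm AD}-g_{\rm proj}=\operatorname{tr}(G\dot T). \tag{2}$$

### A.1 Conserved quantities

Let $\mathcal M=\{(v,r):\|v\|=1,\ v^\top r=0\}$, with symplectic form $\omega(X,\xi)=X^v\cdot\xi^r-X^r\cdot\xi^v$. The exact step is $\Phi(v,r)=(v',r')$, where
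$$v'=r/\|r\|,\qquad r'=(B-\alpha')v'-\|r\|v,\qquad\alpha'=v'^\top Bv'.$$
The error acts by $E_k(v,r)=(v,\ r+\varepsilon(I-vv^\top)w_k)$. The states $y_k=(v_k,r_k)$ satisfy $y_k=E_k(\bar y_k)$, where $\bar y_k=\Phi(y_{k-1})$ and $\bar y_1=(u,\,Bu-(u^\top Bu)u)$.

With $q_{ij}=v_ir_j-v_jr_i$, define
$$F_i=v_ir_i-\sum_{j\ne i}\frac{q_{ij}^2}{\lambda_i-\lambda_j},\qquad X_i=\bigl(\nabla_rF_i-v_i^2v,\ -\nabla_vF_i+v_i^2r\bigr).$$
We have $v^\top\nabla_rF_i=v_i^2$ and $r^\top\nabla_vF_i=r_i^2$, and $F_i$ is invariant under $(v,r)\mapsto(tv,r/t)$. Hence $X_i$ is tangent to $\mathcal M$ and $\omega(X_i,\cdot)=dF_i$.

**Lemma 4 (Integrable structure).** *We have $F_i\circ\Phi=F_i$, $F_i(\bar y_1)=0$, $d\Phi\,X_i=X_i\circ\Phi$, and $dF_i(X_j)=0$. For $X=\sum\theta_iX_i$ and $\bar\theta=\sum\theta_iv_i^2$,*
$$\|X^v\|^2=\sum_iv_i^2(\theta_i-\bar\theta)^2+4\sum_{i\ne j}v_i^2F_j\frac{(\theta_i-\theta_j)^2}{\lambda_i-\lambda_j}. \tag{3}$$
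*The same formula gives $\|X^r\|^2$ if the displayed weights $v_i^2$ are replaced by $r_i^2$.*

*Proof.* The map $(v,r)\mapsto(v',p)$ with $p=-\|r\|v$ preserves the one-form $r^\top dv$ and each $q_{ij}$. It also gives $v_i'p_i=-v_ir_i$. Adding $(B-\alpha')v'$ to $p$ changes the one-form by $d\alpha'/2$, so $\Phi$ is symplectic.

The addition changes $q_{ij}$ by $(\lambda_j-\lambda_i)v_i'v_j'$. Since $\sum_jq_{ij}v_j'=-p_i$, the sum in $F_i$ increases by $2v_i'p_i+(\lambda_i-\alpha')v_i'^2$. This equals $v_i'r_i'-v_ir_i$. Thus $F_i$ is invariant, and so is its Hamiltonian field. The case $p=0$ gives $F_i(\bar y_1)=0$.

For the remaining claims, put $R=(z-B)^{-1}$, $U=v^\top Rv$, $Y=r^\top Rr$ and $S=1+2v^\top Rr$. Lagrange's identity shows that $\mathcal F=\sum_iF_i/(z-\lambda_i)$ satisfies $1+4\mathcal F=S^2-4UY$. Therefore
$$\nabla_r\mathcal F=SRv-2URr,\qquad\nabla_v\mathcal F=SRr-2YRv.$$
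Let primes now denote evaluation at $z'$. Expanding with $(z'-z)RR'=R-R'$ gives
$$(z'-z)\,\nabla_v\mathcal F\cdot\nabla_r\mathcal F'=\tfrac12SS'(S-S')+2SU'Y'-2S'UY,$$
$$(z'-z)\,\nabla_r\mathcal F\cdot\nabla_r\mathcal F'=U(1+4\mathcal F')-U'(1+4\mathcal F).$$
The first inner product is symmetric in $z,z'$. Together with the scaling invariance, this yields $dF_i(X_j)=0$.

The second identity is the polarized form of (3), before subtracting $\bar\theta v$, for $\theta_i=(z-\lambda_i)^{-1}$ and $\theta_i'=(z'-\lambda_i)^{-1}$. Such vectors span $\mathbb R^{n+1}$. Exchanging $v$ and $r$ gives the formula for $X^r$. ∎

### A.2 The computed trajectory

Sections A.2 and A.3 are deterministic. They assume $\|w_k\|\le D$ and concern steps $k\le2m$. They also apply up to the first violation of this bound, since later errors may be replaced by zero. Put $\rho_i=v_i^2+r_i^2$.

**Lemma 5 (The bulk stays regular).** *We have $F_i(y_k)=\tilde O(\varepsilon)$, $c\le\beta_k\le C$, and $\rho_i(y_k)\ge D^{-C}$ for $i\ge1$. For each fixed $d\ge1$, $v_k^\top v_{k+d}=\tilde O(\varepsilon)$.*

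*Proof.* While $\beta_k$ is bounded, each error changes $F_i$ by $\tilde O(\varepsilon)$. The identity
$$\textstyle\sum_i\lambda_iF_i=v^\top Br-\|r\|^2 \tag{4}$$
then keeps $\beta_k\le\lambda+1$. Induction gives both upper bounds.

Define $p_1=1$ and $\beta_kp_{k+1}=(x-\alpha_k)p_k-\beta_{k-1}p_{k-1}$. The Christoffel–Darboux identity reads
$$1\le\textstyle\sum_{j\le k}p_j^2=\beta_k(p_{k+1}'p_k-p_k'p_{k+1}). \tag{5}$$
We use two classical bounds for Jacobi weights. For $\deg p\le d$,
$$\max_{[-1,1]}(|p|+|p'|)\le C(1+d)^C\|p\|_\nu,\qquad\|\sqrt{1-x^2}\,p'\|_\nu\le Cd\,\|p\|_\nu. \tag{6}$$

Suppose inductively that $|v_{j,i}-u_ip_j(\lambda_i)|\le\varepsilon^{2/3}$ for $j\le k$ and $i\ge1$. By (1) and (A2), $\|p_j\|_\nu\le C$ for $j\le k$, and $\|\beta_kp_{k+1}\|_\nu\le C\beta_k+\sqrt\varepsilon$. Then (5) and (6) force $\beta_k\ge D^{-C}$, so $\|p_{k+1}\|_\nu\le C$. They also show that $(p_j,\beta_jp_{j+1})$ has length between $D^{-C}$ and $D^C$ throughout $[-1,1]$, for $j\le k$.

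The one-step transfer matrices for these pairs have determinant one and norm $\tilde O(1)$. In orthonormal frames aligned with this solution they are triangular, and their diagonal products telescope. Hence every product of consecutive transfer matrices is $\tilde O(1)$. Variation of constants gives $v_{k+1,i}=u_ip_{k+1}(\lambda_i)+\tilde O(\varepsilon)$, with an exponent independent of $k$. This closes the induction and bounds $\rho_i$ from below.

Next use induction on $d$, starting from $v_k^\top v_{k+1}=0$. Expanding $v_{k+d}^\top Bv_k=v_k^\top Bv_{k+d}$ by (1) gives
$$\beta_{k+d}\,v_k^\top v_{k+d+1}=\beta_{k-1}\,v_{k-1}^\top v_{k+d}+\tilde O(\varepsilon).$$
Multiply by $\beta_k\cdots\beta_{k+d-1}$ and telescope from $\beta_0=0$. This proves the orthogonality claim.

It remains to show $\beta_k\ge c$. The monic polynomial $\beta_1\cdots\beta_kp_{k+1}$ has maximum modulus at least $2^{1-k}$ on $[-1,1]$, so (6) gives $\beta_1\cdots\beta_k\ge c^k$. By the arithmetic–geometric mean inequality, $\sum_{j\le k}(\beta_j\beta_{j+1}\beta_{j+2})^2\ge ck$. For $Q(x)=(x^2-1)(x-\lambda)$, local orthogonality gives
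$$\beta_j\beta_{j+1}\beta_{j+2}=v_{j+3}^\top Q(B)v_j+\tilde O(\varepsilon)\le C\|\sqrt{1-x^2}\,p_j\|_\nu+\tilde O(\varepsilon).$$
Integrating (5) against $(1-x^2)\,d\nu$ and using (6) now yields $ck\le Ck\beta_k$. ∎

Put $a_k=\max(|x_k|,|x_{k+1}|)$, so that $a_k^2\asymp\rho_0(y_k)$. Define
$$H_k=F_0(y_k)/\varepsilon,\qquad\chi_k=X_0^v(\bar y_k),\qquad\chi_k'=dX_0^v(\bar y_k)[X_0(\bar y_k)].$$
The field $X_0$ vanishes when $v_0=r_0=0$, and its derivatives are bounded independently of $n$. So $\|\chi_k\|+\|\chi_k'\|\le C\rho_0(\bar y_k)^{1/2}$. With $H_0=0$, we have
$$H_k-H_{k-1}=w_k^\top\chi_k+\tilde O(\varepsilon),\qquad\|\chi_k\|^2=x_k^2-x_k^4+\tilde O(\varepsilon),\qquad v_k^\top\chi_k'=-\|\chi_k\|^2. \tag{7}$$
These follow, respectively, from Taylor expansion, from (3), and from differentiating $v^\top X_0^v=0$ along $X_0$.

A *gap* is a maximal run of quiet steps, and a *burst* is a maximal run of the other steps. By (A3), step 1 lies in a burst. Let burst $j$ begin at step $k_j$ and the next gap at $k_j'$, with the convention $k_1=0$. Put $\mathsf H_j=H_{k_j'}$ and $\mathsf H_0=0$. Call gap $j$ *admissible* if $|\mathsf H_j|\ge D^{-3}$.

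**Lemma 6 (Bursts and gaps).** *There is a constant $a_*>0$ such that the following hold until an inadmissible gap begins.*

*(a) Every burst and every gap lasts between $cL$ and $CL$ steps, and $\sum a_k^2\le C$ over each.*

*(b) Burst $j$ has a first step $t_j$ with $|x_{t_j}|>a_*$, and $|x_{t_j}|\le\frac12$. For $t_j\le k\le k_j'$ we have $a_k\le C2^{-(k-t_j)}$. Also $k_j'-t_j\ge cL$.*

*(c) In gap $j$, $H_k=\mathsf H_j+\tilde O(\varepsilon^{1/4})$ and $a_k\ge D^{-2}\sqrt\varepsilon$. At step $k_j'$ we have $|r_0|\le|v_0|/2$, and at step $k_{j+1}$ we have $|v_0|\le|r_0|/2$.*

*Proof.* The outlier coordinate obeys
$$\beta_{k+1}x_{k+2}+\beta_kx_k=(\lambda-\alpha_{k+1})x_{k+1}+O(D\varepsilon). \tag{8}$$
Thus $a_{k+1}\asymp a_k$ while these numbers are much larger than $D\varepsilon$.

Choose $a_*$ so small that $a_k\le Ca_*$ implies $a_k\le\frac12$ and $|\alpha_k|,|\alpha_{k+1}|,\beta_k\le1.01$. The last bound follows from (4). In this range, for fixed bulk coordinates,
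$$F_0=v_0r_0-\bigl(\text{a quadratic form in }(v_0,r_0)\text{ of norm at most }0.021\bigr). \tag{9}$$
In particular $|F_0|\le\rho_0$. With (7), this proves the first sentence of (c).

Call step $k$ *rising* if $|x_{k+1}|\ge|x_k|$, and *falling* otherwise. In the small range, (8) shows that a rising step $k$ implies $|x_{k+2}|\ge90|x_{k+1}|$. Similarly, a falling step $k+1$ implies $|x_k|\ge90|x_{k+1}|$. So in this range $a_k$ first decreases geometrically and then increases geometrically.

We claim the turn cannot occur while $a_k,a_{k+1}\ge\varepsilon^{1/3}$. Since $\sum_jq_{0j}^2=\beta_k^2(x_k^2+x_{k+1}^2)$,
$$F_0(y_k)=\beta_kx_kx_{k+1}-\beta_k^2(x_k^2+x_{k+1}^2)/\lambda'\qquad\text{for some }\lambda'\in[\lambda-1,\lambda+1].$$
The left side is negligible compared with $a_k^2$. Therefore $\beta_kx_k/x_{k+1}\in[0.98\lambda,1.02\lambda]$ at a falling step, and $\beta_kx_{k+1}/x_k$ lies in the same interval at a rising step. A falling step followed by a rising one would make the left side of (8) at least $1.96\lambda|x_{k+1}|$ in modulus, which is impossible.

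The same argument shows that every entry into $\{a_k\le a_*\}$ from above is falling. The two ratios also give the second sentence of (c). If step 1 lies in the small range, it is rising because $\beta_0=0$.

Finally, by Lemma 5, $\sum x_k^2\le2$ on any window of fixed length. Hence $a_k>a_*$ for at most $C$ consecutive steps. Each cycle is therefore a geometric rise to $a_*$, a bounded stay above it, and a geometric fall to a level between $D^{-2}\sqrt\varepsilon$ and $\varepsilon^{1/3}$. This gives (a) and (b). ∎

### A.3 Reduction of the derivative to two dimensions

Assume in this section that all gaps are admissible.

**Lemma 7 (A moving frame).** *Every tangent vector at $y_k$ has a unique decomposition $\xi=\sum_{i=0}^{n-1}\theta_i(\xi)X_i+\xi^\perp$ with $\xi^\perp$ orthogonal to these fields. Moreover,*
$$|\theta_0|\lesssim\frac{\|\xi\|}{a_k},\qquad|\theta_i|\lesssim\|\xi\|\ \ (i\ge1),\qquad\|\xi^\perp\|\lesssim\frac{|dF_0(\xi)|}{a_k}+\max_{i\ge1}|dF_i(\xi)|.$$

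*Proof.* Set $\theta_n=0$, $t=\max_{i\ge1}|\theta_i-\bar\theta|$ and $t_0=|\theta_0-\bar\theta|$. Then $|\bar\theta|\le t$. Add the two versions of (3). The main sum is at least $\rho_0t_0^2+D^{-C}t^2$.

The terms containing $F_j$ with $j\ge1$ total $\tilde O(\varepsilon)(\rho_0t_0^2+t^2)$. The terms containing $F_0$ are negligible if $a_k\ge\varepsilon^{1/3}$. Otherwise $|F_0|\le\rho_0$ and $\sum\rho_i\le2.03$ bound them by $0.17\rho_0(t_0^2+t^2)$, where now $\rho_0\le C\varepsilon^{2/3}$. In both cases,
$$a_k|\theta_0|+\max_{i\ge1}|\theta_i|\lesssim\Bigl\|\sum\theta_iX_i\Bigr\|.$$
This gives the first two bounds.

The form $\omega$ is canonical in the coordinates $(\xi^v,(I-vv^\top)\xi^r)$, whose norm is comparable to $\|\xi\|$. Hence the map $(dF_0/a_k,dF_1,\dots,dF_{n-1})$ has $n$ singular values of size at least $D^{-C}$. Its kernel has dimension $n$, so by Lemma 4 it equals the span of the $X_i$. The last bound follows. ∎

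Write $h(\xi)=\theta_0(\xi)$ and $P(\xi)=dF_0(\xi)/\varepsilon$. Let $J_k=d(E_k\circ\Phi)(y_{k-1})$, and consider
$$\xi_k=J_k\xi_{k-1}+\varepsilon(0,b_k),\qquad\xi_0=0,\qquad b_k\perp v_k,\quad\|b_k\|\le D. \tag{10}$$
The derivative $(\dot v_k,\dot r_k)$ is the solution with $b_k=-w_k^\perp$, where $w_k^\perp=(I-v_kv_k^\top)w_k$. For any solution, define
$$\Xi_j=(h_j,P_j)^\top=(h(\xi_{k_j}),P(\xi_{k_j}))^\top,\qquad\mathsf S_j=1+\max_{i\le j}\|\Xi_i\|,$$
$$\zeta_j=\sum_{k_j<k\le k_j'}w_k^\top\chi_k',\qquad\varphi_j=\sum_{k_j<k\le k_j'}b_k^\top\chi_k,$$
$$\mathsf K(\zeta)=\begin{pmatrix}1&0\\ \zeta&1\end{pmatrix},\qquad\mathsf T_j=\begin{pmatrix}1&-1/\mathsf H_j\\0&1\end{pmatrix}.$$

**Lemma 8 (Reduced recurrence).** *We have*
$$\Xi_{j+1}=\mathsf T_j\bigl(\mathsf K(\zeta_j)\Xi_j+(0,\varphi_j)^\top\bigr)+\tilde O(\varepsilon^{1/4}\mathsf S_j), \tag{11}$$
$$\xi_k=h_jX_0(y_k)+\tilde O(\varepsilon^{1/4}\mathsf S_j)\qquad(k_j\le k\le k_{j+1}). \tag{12}$$

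*Proof.* Let $\mathcal S_k=1+\max_{l\le k}(|h(\xi_l)|+|P(\xi_l)|)$.

*All steps.* Suppose that $\|\xi_l-h(\xi_l)X_0\|\le\mathcal S_l$ for $l<k$. By Lemma 4, each step changes $dF_i(\xi_l)$ by $\tilde O(\varepsilon\mathcal S_l)$. Lemma 7 then gives $\|\xi_l^\perp\|\lesssim\varepsilon\mathcal S_l/a_l$ for $l\le k$. Since $J_lX_i(y_{l-1})=X_i(y_l)+\tilde O(\varepsilon)$,
$$\xi_l=\sum_i\theta_i(\xi_{l-1})X_i(y_l)+\tilde O(\varepsilon\mathcal S_l/a_l). \tag{13}$$
Thus $\theta_i$ for $i\ge1$ changes by $\tilde O(\sqrt\varepsilon\,\mathcal S_l)$ per step, and $h$ changes by $\tilde O(\varepsilon\mathcal S_l/a_l^2)$. Summing the changes in the $\theta_i$ gives
$$\xi_k=h(\xi_k)X_0+\tilde O(\sqrt\varepsilon\,\mathcal S_k), \tag{14}$$
which closes the induction.

Differentiate the polynomial expansion $F_0\circ E_k=F_0+\varepsilon w_k^\top X_0^v+\tilde O(\varepsilon^2)$ and use (14). This gives
$$P(\xi_k)-P(\xi_{k-1})=h(\xi_{k-1})\,w_k^\top\chi_k'+b_k^\top\chi_k+\tilde O(\sqrt\varepsilon\,\mathcal S_k). \tag{15}$$

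*Bursts.* Here $a_k\ge c\varepsilon^{1/4}$, so $h$ is constant up to $\tilde O(\sqrt\varepsilon\,\mathcal S_k)$. By (15), $P$ increases by $\zeta_jh_j+\varphi_j$, with an error of the same order.

*Gaps.* Consider the tangent field
$$Z=(v_0e_0-v_0^2v,\ r_0e_0-2v_0r_0v)=(v_0e_0,r_0e_0)+O(a_k^2).$$
Along $Z$, the derivatives of $\|r\|$ and $\alpha'$ are $O(a_k^2)$. When these two coefficients are fixed, the step is linear and acts coordinatewise. Since $\varepsilon\lesssim a_k^2$, it follows that
$$J_kZ(y_{k-1})=Z(y_k)+\tilde O(a_k^2).$$
The function $F_0$ is homogeneous quadratic in $(v_0,r_0)$, and the other $F_i$ are even in this pair. Hence $dF_0(Z)=2F_0+O(a_k^3)$ and $dF_i(Z)=\tilde O(a_k^2)$.

Set
$$\tilde\xi_k=\xi_k-\frac{P(\xi_k)}{2H_k}Z(y_k).$$
Then $dF_0(\tilde\xi_k)=\tilde O(a_k^3\mathcal S_k)$ and $dF_i(\tilde\xi_k)=\tilde O(a_k^2\mathcal S_k)$, so $\|\tilde\xi_k^\perp\|\lesssim a_k^2\mathcal S_k$. By (7) and (15), the coefficient $P/(2H)$ changes by $\tilde O(a_k\mathcal S_k)$ per step. Therefore $\tilde\xi$ satisfies (13) with error $\tilde O(a_k^2\mathcal S_k)$. Both $h(\tilde\xi_k)$ and $P(\xi_k)$ are thus constant across the gap, up to $\tilde O(\varepsilon^{1/4}\mathcal S_k)$.

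It remains to evaluate $h(Z)$ at the two ends, where $a=a_k\asymp\varepsilon^{1/4}$. There Lemma 7 gives $\|Z^\perp\|\lesssim a^2$ and $|\theta_i(Z)|\lesssim a$ for $i\ge1$. The outlier components of those $X_i$ are $\tilde O(a)$. Writing $X_0^{\rm out}\in\mathbb R^2$ for the outlier components of $X_0$, we obtain
$$(v_0,r_0)=h(Z)X_0^{\rm out}+\tilde O(a^2).$$
The bulk components of $X_0$ are $O(a^2)$, so (3) gives $\|X_0^{\rm out}\|^2=\rho_0+\tilde O(a^4)$. Hence $|h(Z)|=1+\tilde O(a)$.

By (9), $X_0^{\rm out}$ lies within $0.1\sqrt{\rho_0}$ of $(v_0,-r_0)$. Lemma 6(c) shows that $h(Z)$ is positive at the entrance and negative at the exit. Since $h(\xi)=h(\tilde\xi)+Ph(Z)/(2H)$, the gap changes $h(\xi)$ by $-P/\mathsf H_j$, up to the stated error.

Throughout the cycle, these formulas and $|h(Z)|\lesssim1$ give $|h|+|P|\lesssim\mathsf S_j+\varepsilon^{1/4}\mathcal S_k$. Taking maxima shows $\mathcal S_k\lesssim\mathsf S_j$, which proves (11). Equation (12) follows from (14). In a gap, both $\xi_k$ and $h_jX_0$ are within its error term. ∎

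### A.4 The random walk and the upper bound

Stop all sums at the first step $\tau$ at which $\|w_k\|>D$, an inadmissible gap begins, or $k=2m$. Let $\Omega_0$ be the event that neither of the first two possibilities occurs by step $2m$.

The sums $M_k=\sum_{l\le k}w_l^\top\chi_l$ and $\sum_{l\le k}w_l^\top\chi_l'$ are martingales. By Lemma 6, their conditional variances total at most $C$ per cycle, and there are at most $CN$ cycles. The times $t_j$ are predictable, since $v_k$ is determined before $w_k$ is drawn.

**Lemma 9 (Size of the random walk).** *We have $\Pr(\Omega_0)\ge1-C/D$ and $\mathbb E\,1_{\Omega_0}\sum_{j\ge1}|\mathsf H_j|^{-2/3}\le CN^{2/3}$.*

*Proof.* The function $\Psi(x)=(1+x^2)^{2/3}$ satisfies $\Psi''(x)\ge c(1+|x|)^{-2/3}$, and $\mathbb E\Psi(M_\tau)\le CN^{2/3}$. Every step increases $\mathbb E\Psi(M_k)$. At step $t_j$, the increment of $M$ is conditionally Gaussian with variance in $[c,1]$, by (7). Consequently,
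$$\mathbb E\sum_{t_j\le\tau}(1+|M_{t_j-1}|)^{-2/3}\le CN^{2/3}.$$

For a small constant $c_1$, use the error-free continuation to define
$$\tilde H_j=M_{t_j-1}+\sum_{0\le l\le c_1L}w_{t_j+l}^\top X_0^v(\Phi^l\bar y_{t_j}).$$
Given the errors before $t_j$, this is Gaussian with mean $M_{t_j-1}$ and variance at least $c$. The conditional mean of $|\tilde H_j|^{-2/3}$ is therefore at most $C(1+|M_{t_j-1}|)^{-2/3}$. Hence $\mathbb E\sum_{t_j\le\tau}|\tilde H_j|^{-2/3}\le CN^{2/3}$.

Suppose all $\|w_k\|\le D$, which fails with probability at most $e^{-D}$. The map $\Phi$ is $C$-Lipschitz near the trajectory. For small $c_1$, the continuation therefore stays within $\sqrt\varepsilon$ of the trajectory for $c_1L$ steps. By Lemma 6(b), the rest of the burst changes $H$ by $\tilde O(2^{-c_1L})$. Thus $|\mathsf H_j-\tilde H_j|\le D^{-4}$ for every gap that begins by time $\tau$.

An inadmissible gap would make one term $|\tilde H_j|^{-2/3}$ exceed $cD^2$. By Markov's inequality this has probability at most $C/D$. On $\Omega_0$ we have $|\mathsf H_j|\asymp|\tilde H_j|$. ∎

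By the inequalities of Markov and Doob, there is $K_1$ such that, outside an event of arbitrarily small fixed probability, $\Omega_0$ holds and
$$\sum_{j\ge1}|\mathsf H_j|^{-2/3}\le K_1N^{2/3},\qquad N^{-2}\le|\mathsf H_j|\le K_1\sqrt N\quad(j\ge1). \tag{16}$$
Below we discard finitely many such events, with total probability at most $\delta$.

**Proof of the upper bound in Theorem 1.** Put $\varpi_j=(1+|\mathsf H_j|)^{-1/3}$. Measure a vector entering burst $j$ by $V_j=h^2+\varpi_{j-1}^2P^2$. Applying $\mathsf T_j\mathsf K(\zeta_j)$ has three effects.

1. The variable $\zeta_j$ is conditionally centered with bounded variance. So $\mathsf K(\zeta_j)$ multiplies the conditional mean of $V$ by at most $1+C\varpi_{j-1}^2$.
2. Replacing $\varpi_{j-1}$ by $\varpi_j$ increases $\log V$ by at most $C(1+\Delta_j^2)/(1+|\mathsf H_{j-1}|)$. Here $\Delta_j$ is the increment of $M$ between the starts of gaps $j-1$ and $j$. To see this, distinguish whether $|\mathsf H_j-\mathsf H_{j-1}|$ exceeds $(1+|\mathsf H_{j-1}|)/2$.
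3. The matrix $\mathsf T_j$ increases $\log V$ by at most $2\log(1+1/|\varpi_j\mathsf H_j|)\le C|\mathsf H_j|^{-2/3}$.

Let $\Lambda_1=0$ and
$$\Lambda_{j+1}-\Lambda_j=C\Bigl(\varpi_{j-1}^2+\frac{1+\Delta_j^2}{1+|\mathsf H_{j-1}|}+|\mathsf H_j|^{-2/3}\Bigr).$$
The conditional second moments of $\Delta_j$ are bounded. Lemma 9 and Markov's inequality therefore give $\max_j\Lambda_j\le CN^{2/3}$ with high probability.

For each starting index and coordinate vector, $V_je^{-\Lambda_j}$, set to zero after $\tau$, is a nonnegative supermartingale. Apply the maximal inequality at level $N^2$, a union bound, and (16). Except with probability $C/N$,
$$\|\mathsf T_{j-1}\mathsf K(\zeta_{j-1})\cdots\mathsf T_i\mathsf K(\zeta_i)\|\le N^Ce^{\Lambda_j-\Lambda_i}\qquad\text{for all }i\le j.$$

For $b_k=-w_k^\perp$, equation (7) gives $\varphi_j=\mathsf H_{j-1}-\mathsf H_j+\tilde O(\varepsilon^{1/4})$. The forcing in (11) is thus at most $N^C$. Variation of constants yields
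$$e^{-\Lambda_j}\|\Xi_j\|\le N^C+\tilde O(\varepsilon^{1/4})\max_{i<j}e^{-\Lambda_i}\mathsf S_i .$$
Since $\Lambda$ is increasing, the last term can be absorbed. We obtain
$$\max_j\mathsf S_j\le\exp(CN^{2/3}). \tag{17}$$
Equations (2) and (12) finish the proof. ∎

### A.5 The lower bound

Put $\ell=\lceil N^{1/3}\rceil$. Given numbers $\mathsf H_j$ and $\bar\zeta_j$, call a block of $\ell$ consecutive indices *$K$-good* if, on that block,

- $\mathsf H_j$ has constant sign and $\sqrt N/K\le|\mathsf H_j|\le K\sqrt N$;
- the partial sums of $\bar\zeta_j$ have modulus at most $K\sqrt\ell$.

**Lemma 10 (Growth of random shears).** *Let $\mathsf H_j\ne0$ be deterministic. Let $\hat\zeta_j$ be independent Gaussians with means $\bar\zeta_j$ and variances in $[c,1]$. Start $\hat\Xi_{j+1}=\mathsf T_j\mathsf K(\hat\zeta_j)\hat\Xi_j$ from a fixed $\hat\Xi_i$ with first component $\hat h_i\ne0$. Suppose that $j>i$ and that $q\ge0$ disjoint $K$-good blocks lie strictly between $i$ and $j$. Then, for $N\ge N_0(K)$,*
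$$\mathbb E\|\hat\Xi_j\|^{-1}\le C|\hat h_i|^{-1}e^{-c_Kq}.$$

*Proof.* Let $z_j=\hat P_j/\hat h_j$ be the slope. Define $\psi_j\ge0$ by $\int g\psi_j=\mathbb E[g(z_j)/|\hat h_j|]$ for nonnegative $g$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\Xi_j\|^{-1}=\int\frac{\psi_j(z)}{\sqrt{1+z^2}}\,dz\le\sqrt\pi\,\|\psi_j\|_2 .$$
The matrix $\mathsf K$ acts on $\psi$ by Gaussian convolution. The matrix $\mathsf T_j$ sends $z$ to $z'=z/(1-z/\mathsf H_j)$, and the new density at $z'$ is $|1-z/\mathsf H_j|\,\psi(z)$. This is an $L^2$ isometry, and it transports $\psi^2$ as an ordinary density. Thus $\|\psi_{i+1}\|_2\le C/|\hat h_i|$ and the norms never increase. It suffices to show that each good block contracts the norm by a fixed factor.

*Large slopes are rare.* We claim that for a large constant $R=R(K)$ and any starting slope, the expected fraction of indices in the block with $|z_j|>R\sqrt\ell$ is at most $1/4$.

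Let $W$ be the running sum of the $\hat\zeta_j$ in the block, and put $K'=K+3$. By Kolmogorov's inequality, $|W|\le K'\sqrt\ell$ throughout with probability at least $7/8$. On this event, use the coordinate $\vartheta=1/(z-W)$, which $\mathsf K$ leaves unchanged.

The matrix $\mathsf T_j$ adds $-1/\mathsf H_j$ to $1/z$. Starting from the arc $|\vartheta|\le1/(4K'\sqrt\ell)$, the derivative of $\vartheta$ with respect to $1/z$ stays in $[4/9,4]$ during this move. Hence $\vartheta$ crosses the arc in one fixed direction, in steps of size $\asymp_K\ell^{-3/2}$.

A slope with $|z|>R\sqrt\ell$ has $|\vartheta|\le2/(R\sqrt\ell)$. Each visit to this smaller arc lasts at most $1+C_K\ell/R$ steps, and successive visits are at least $c_K\ell$ steps apart. For large $R$ and $N$, the visits occupy at most $\ell/8$ steps. This proves the claim.

*Contraction.* Normalize $\|\psi\|_2=1$ at the start of the block. We may assume $\|\psi_j\|_2^2\ge3/4$ throughout, since otherwise we are done. By Jensen's inequality for the convolutions, $\psi_j^2$ is bounded by the density of the slope chain started from density $\psi^2$. The claim and Markov's inequality then show that at least a third of the indices satisfy
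$$\int_{|z|>R\sqrt\ell}\psi_j^2\le\tfrac38\le\tfrac12\|\psi_j\|_2^2 .$$

Consider the projection onto $|z|\le R\sqrt\ell$ and the projection onto frequencies of modulus at most $1/(10R\sqrt\ell)$. Their product has Hilbert–Schmidt norm below $0.26$. At the indices just found, a fixed fraction of $\|\psi_j\|_2^2$ must therefore lie at higher frequencies. The next convolution removes at least $c/(R^2\ell)$ from the squared norm. Summing over these $\ell/3$ indices gives the contraction. ∎

**Proof of the lower bound in Theorem 1.**

*Step 1: errors that do not move the trajectory.* Write $w_k=w_k^\perp+\eta_kv_k$. The states $y_k$ depend only on the vectors $w_l^\perp$. Given the past, $\eta_k$ is standard Gaussian and independent of $w_k^\perp$. Hence the $\eta_k$ are independent standard Gaussians, independent of the whole sequence $(w_k^\perp)$.

They do affect the derivative. The map $dE_k$ depends on $\eta_k$ exactly through the term
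$$\xi\mapsto-\varepsilon\eta_k(0,\xi^v). \tag{18}$$
Let $\mathcal B$ be the $\sigma$-field generated by all $w_k^\perp$ and by all $\eta_k$ except $\eta_{t_j}$ for $j\ge3$. The trajectory, the frames and the $\mathsf H_j$ are $\mathcal B$-measurable. By (7),
$$\zeta_j=\bar\zeta_j-\|\chi_{t_j}\|^2\eta_{t_j}\qquad(j\ge3),$$
with $\bar\zeta_j$ also $\mathcal B$-measurable. Conditionally on $\mathcal B$, these $\zeta_j$ have the law required in Lemma 10.

*Step 2: many blocks are good.* Let $j_*$ be the last index with $k_{j_*+1}\le m-2$. By Lemma 6, $j_*>c_2N$ for a constant $c_2$. Divide the indices from 4 to $c_2N$ into blocks of length $\ell$.

Within a block, the increments of $\mathsf H_j$ and the partial sums of $\bar\zeta_j$ are martingale sums of variance at most $C\ell$, up to negligible errors. By Doob's inequality, they exceed $K\sqrt\ell$ with probability at most $C/K^2$. So, except with probability $C/K^2$, this happens in at most a quarter of the blocks.

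By (16), at most $K_1(2/K)^{2/3}N$ indices have $|\mathsf H_j|\le2\sqrt N/K$. For large $K$, at most another quarter of the blocks consist entirely of such indices. Every remaining block is good, since $K\sqrt\ell\le\sqrt N/K$ for large $N$. There are thus at least $cN^{2/3}$ good blocks.

*Step 3: a nonzero seed.* Let $\xi_k=(\dot v_k,\dot r_k)$. Since $\Xi_1=0$ and $\varphi_1=-\mathsf H_1+\tilde O(\varepsilon)$, equation (11) gives $h_2=1+\tilde O(\varepsilon^{1/4})$. By (12), $\dot v_{t_2}=\chi_{t_2}+\tilde O(\varepsilon^{1/4})$.

By (18), $\xi_k$ is affine in $\eta_{t_2}$ when all other variables are fixed. Its coefficient $\xi_k'$ solves (10) with the single source $b_{t_2}=-\dot v_{t_2}$. Mark the reduced quantities of $\xi'$ with primes. Then $|\varphi_2'|\asymp1$ and all other $\varphi_j'$ vanish. By (11) and (16), the $\mathcal B$-measurable vector $\Xi_3'$ satisfies
$$|h_3'|\ge N^{-1},\qquad c\le\|\Xi_3'\|\le N^3 .$$

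*Step 4: the ideal product.* Condition on $\mathcal B$ and start the process of Lemma 10 from $\hat\Xi_3=\Xi_3'$. Its slopes satisfy
$$z_{j+1}=-\mathsf H_j+\frac{\mathsf H_j^2}{\mathsf H_j-z_j-\hat\zeta_j}.$$
The Gaussian densities are bounded, so all slopes are at most $N^C$ in modulus, except with probability $C/N$. Apply Lemma 10 with $q=0$ to every pair of indices, and with the good blocks to the pair $(3,j_*)$. Markov's inequality and a union bound show that, with probability at least $1-C/N$,
$$|\hat h_j|\ge N^{-C}\max_{3\le i\le j}\|\hat\Xi_i\|\quad(3\le j\le j_*),\qquad|\hat h_{j_*}|\ge e^{cN^{2/3}}. \tag{19}$$

*Step 5: absorbing the remainder in (11).* The remainder is itself amplified, so we absorb it into the Gaussian variables. Drive the ideal product by $\hat\zeta_j=\zeta_j+d_j$. Here $d_j$ is the slope of $\Xi_j'$ minus the slope of $\hat\Xi_j$ if that difference has modulus at most $\varepsilon^{1/8}$, and $d_j=0$ otherwise.

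Each $d_j$ depends only on $\mathcal B$ and the earlier $\eta_{t_i}$. By the chain rule for relative entropy, the conditional law of $(\hat\zeta_j)$ has relative entropy at most $CN\varepsilon^{1/4}$ with respect to the unshifted law. By Pinsker's inequality, (19) still holds with high probability.

On (19) and $\Omega_0$, we show by induction that
$$\mathsf K(\zeta_j)\Xi_j'=\varrho_j\,\mathsf K(\hat\zeta_j)\hat\Xi_j,\qquad|\varrho_j-1|\le j\varepsilon^{1/8}.$$
This is true for $j=3$. If it holds up to $j$, then (11) and (19) give
$$\Xi_{j+1}'=\varrho_j\hat\Xi_{j+1}+\tilde O\bigl(\varepsilon^{1/4}|\hat h_{j+1}|\bigr).$$
The two slopes therefore differ by $\tilde O(\varepsilon^{1/4})$, and $d_{j+1}$ makes them equal after the next factor $\mathsf K$. The ratio of first components changes by $\tilde O(\varepsilon^{1/4})$. This completes the induction.

Consequently $|h_{j_*}'|\ge\frac12e^{cN^{2/3}}$ and $\mathsf S_{j_*}'\le N^C|h_{j_*}'|$. By (12) and (7), the $v$-component of $\xi'$ at step $t_{j_*}$ has norm at least $c|h_{j_*}'|$.

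For fixed vectors $p,p'$ and a standard Gaussian $\eta$,
$$\Pr\bigl(\|p+\eta p'\|<t\|p'\|\bigr)\le t. \tag{20}$$
Apply this with $\eta=\eta_{t_2}$, conditioning on all the other variables. After decreasing $c$, we obtain with the required probability
$$\|\dot v_{t_{j_*}}\|\ge\exp(cN^{2/3}). \tag{21}$$
∎

### A.6 From the basis to the gradient

**Proof of Theorem 2(i).** Lemma 6(a) gives the number of quiet depths. At $y_l$, the definition of $X_0$ and (8) give
$$d\|r\|(X_0)=\beta_l(x_l^2-x_{l+1}^2),$$
$$d(v^\top Bv)(X_0)=2(\lambda-v^\top Bv)v_0^2-4v_0r_0=2x_l(\beta_{l-1}x_{l-1}-\beta_lx_{l+1})+\tilde O(\varepsilon).$$
Recall that $\beta_l=\|r_l\|$ and $\alpha_l=v_l^\top Bv_l+\varepsilon v_l^\top w_l$.

Stop at a quiet depth $k$, so that every burst that has begun has also ended. Let $x^{(j)}\in\mathbb R^k$ equal $x_l$ on burst $j$ and zero elsewhere. By (8), $(T-\mu I-\lambda I)x^{(j)}=\tilde O(\varepsilon^{1/4})$. Define the skew-symmetric matrix
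$$(S_j)_{il}=\operatorname{sgn}(l-i)\,x^{(j)}_ix^{(j)}_l.$$
Multiply out $[T,S_j]$ using this approximate eigenvector relation. Up to $\tilde O(\varepsilon^{1/4})$, the commutator is tridiagonal and supported on burst $j$. Its off-diagonal and diagonal entries are the two expressions displayed above. Since $h_1=0$, equation (12) gives
$$\dot T=\sum_{j\ge2}h_j[T,S_j]+\tilde O\bigl(\varepsilon^{1/4}\max_j\mathsf S_j\bigr).$$

For $j\ge2$ we have $S_je_1=0$, so conjugating $T$ by $e^{tS_j}$ does not change $e_1^\top f(T)e_1$. Therefore $\operatorname{tr}(G[T,S_j])=0$, which is the commutator lemma of [2]. Equations (2) and (17) give the bound. ∎

**Proof of Theorem 2(ii).** Since $\beta_k\ge c$, we have $\|J_k^{-1}\|\le C$. Also $0\le m-2-t_{j_*}\le CL$. Thus (21) implies $\|\xi_{m-2}\|\ge\varepsilon^Ce^{cN^{2/3}}$.

Differentiate (1) at step $m-1$. The vectors $v_{m-2},v_{m-1},v_m$ are nearly orthonormal, so the derivatives of the three coefficients are at most $1+C\max_{m-2\le k\le m}\|\dot v_k\|$. The same type of bound therefore holds for $\|\xi_{m-2}\|$.

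By (18), $\dot v_{k+1}$ is affine in $\eta_k$, with coefficient $-\varepsilon(I-v_{k+1}v_{k+1}^\top)\dot v_k/\beta_k$. Also $v_{k+1}^\top\dot v_k=-v_k^\top\dot v_{k+1}$. By (20), $\|\dot v_k\|\le2\varepsilon^{-2}\|\dot v_{k+1}\|$ except with probability $C\varepsilon$. Use this for $k=m-2$ and $k=m-1$.

When $m\ge CL^{5/2}$, the number $N^{2/3}$ is a large multiple of $L$ and absorbs every fixed power of $\varepsilon$. After decreasing $c$, we get
$$\|\dot v_m\|\ge\varepsilon^{-2}e^{cN^{2/3}}.$$

Finally, condition on $w_1,\dots,w_{m-1}$ and $\eta_m$. This fixes $T$, $G$, $g$ and $\dot v_m$. The only remaining random term in $\dot T$ is $\varepsilon\dot v_m^\top w_m^\perp$, in its last diagonal entry. Since $\dot v_m\perp v_m$, the difference $g_{\rm AD}-g$ is Gaussian with standard deviation $\varepsilon|G_{mm}|\,\|\dot v_m\|$. Apply (20) with $t=\varepsilon$. ∎

**Proof of Corollary 3.** Note that $\kappa\le m^2\le D^2$. On $\Omega_0$, the backward model of Section 3.1 applies with $\varepsilon'=D\varepsilon$, so $\|\Delta\|=\tilde O(\varepsilon)$. The model matrix is positive definite with condition number at most $2\kappa$. In particular $T\succeq\frac12(\mu-1)I$, and we may extend $\log$ smoothly below this level.

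Gauss quadrature is exact through degree $2m-1$. Chebyshev approximation therefore bounds its error for $\log x$ and $1/x$ by $\tilde O(e^{-2m/\sqrt\kappa})=\tilde O(\varepsilon)$. The perturbation $\Delta$ changes the corresponding quadratic forms by $\tilde O(\varepsilon)$. Since
$$g_{\rm proj}=1-\mu\,e_1^\top T^{-1}e_1,\qquad\phi'(1)=1-\mu\,u^\top A^{-1}u,$$
the accuracy claim follows.

For the logarithm, the resolvent representation and Cramer's rule give
$$G_{mm}=\int_0^\infty\bigl(e_m^\top(T+tI)^{-1}e_1\bigr)^2dt=\int_0^\infty\frac{dt}{\beta_m^2\,p_{m+1}(-\mu-t)^2}.$$
The proof of Lemma 5 shows that $|p_{m+1}|\lesssim1$ on $[-1,1]$. Chebyshev's extremal inequality then gives $|p_{m+1}(-z)|\lesssim e^{m\sqrt{2(z-1)}}$ for $z\ge1$. Integrating over $0\le t\le\mu-1$, where $\mu-1\asymp1/\kappa$, yields $G_{mm}\ge\varepsilon^C$.

The hypothesis $\kappa\ge CL^3$ puts $m$ in the range of Theorem 2(ii). It also makes $N^{2/3}\ge\kappa^{1/3}$ large enough to absorb the factor $\varepsilon^C$. Hence $|g_{\rm AD}-\phi'(1)|\ge\exp(c\kappa^{1/3})$. ∎
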